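\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Cm}{\mathcal C}
\newcommand{\Dc}{\mathcal D_c}
\newcommand{\De}{\mathcal D_{\mathrm{enc}}}
\newcommand{\Ball}{\mathbb B}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\etr}{\varepsilon_{\mathrm{tr}}}
\newcommand{\een}{\varepsilon_{\mathrm{enc}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\title{\vspace{-1.5cm}\textsc{Universal Approximation for FokasNets:\\ A short proof via the intermediate value theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.4cm}

\begin{abstract}\noindent
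We give a short proof of the Universal Approximation theorem of Georgiou, Shukla, Fokas and Karniadakis for FokasNets, the Physics-Informed networks and operators whose missing boundary values are computed from the Global Relation. The original argument treats two stability conditions separately, by the fixed-point theorems of Brouwer and Banach, and reaches operators through the Stone--Weierstrass theorem. We use none of these results. The local stability condition is reduced to the global one, and the resulting system is solved one unknown at a time by the intermediate value theorem. One inequality then gives the uniqueness, accuracy and continuity of the solution. The proof covers Fokas-PINNs and Fokas Operator Networks together, under the original hypotheses and with the same constants. For operators, it also replaces the sum of the trace and encoding errors by their maximum.
\end{abstract}

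\section{Introduction}\label{sec:intro}

Physics-Informed Neural Networks (PINNs) \cite{raissi} and Deep Operator Networks \cite{lu} approximate the solutions and the solution operators of Partial Differential Equations (PDEs). Their expressive power rests on the density theorems for feedforward networks \cite{hornik} and for branch--trunk networks \cite{chen}, the latter now available for broad classes of encoders and decoders \cite{godeke}. Dirichlet data can be built into such models by adding a \emph{lift}, which carries the boundary values, to a network multiplied by a \emph{gate}, which vanishes on the boundary \cite{lagaris,sukumar}. Density of gated networks is proved by dividing by the gate away from its zeros, as is done in Sobolev spaces in \cite[Lemma 2.5]{hintermuller}.

For mixed boundary conditions, some of the values needed by the lift are unknown. The FokasNets of Georgiou, Shukla, Fokas and Karniadakis \cite{fokasnets} obtain them by solving a discretization of the Global Relation (GR) of the Fokas method \cite{fokas}. The solution of this system is called the \emph{completion}. The system is in general nonlinear and depends on the network, so density alone does not give an approximation theorem: a good network must also have a completion, and must remain good after it is inserted.

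The main theoretical result of \cite{fokasnets} establishes this under either a global monotonicity condition or a local contraction condition. It is stated there as Theorem 4.3 for a single PDE (Fokas-PINNs) and as Theorem 4.4 for solution operators (FONets). Its proof, the only one known to us, obtains the completion from Brouwer's theorem in the global case and from Banach's theorem in the local case, with a stability estimate derived for each. The gate is handled by a limiting argument. The operator case repeats that argument, and adds the Stone--Weierstrass theorem and a subsequence argument for continuity.

In this work we prove both statements at once. The contributions are the following:
\begin{enumerate}
\item \emph{One elementary existence argument.} After preconditioning, a system satisfying the local condition extends to one satisfying the global condition. The latter is solved by induction on the number of unknowns, without any fixed-point theorem.
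\item \emph{One inequality.} Uniqueness, the trace error, the effect of a solver tolerance and continuity in the datum all follow by evaluating \eqref{eq:key} at a suitable point.
\item \emph{One network construction.} We divide by the gate truncated from below. The error is then a convex combination of two terms, which removes the limiting argument and gives the maximum of the trace and encoding errors in place of their sum.
\end{enumerate}

Several ingredients are borrowed. From \cite{fokasnets} we keep the formulation, the comparison with the network evaluated at the exact trace, and the bound of the trace error by the residual. Our truncated division is a variant of the regularized division used there. Lemma~\ref{lem:zero} is a finite-dimensional case of the Minty--Browder theorem \cite{minty,browder}, and we claim no novelty for it. Elementary proofs of related statements are given in \cite{crouzeix,ramm}, and the induction below follows the pattern of Dini's proof of the implicit function theorem \cite{krantz}. The extension in Proposition~\ref{prop:completion} is a multiple of Robinson's normal map \cite{robinson}, and the weights in Lemma~\ref{lem:gate} are those of the Schauder projection \cite{leray}. None of these results is assumed in the proofs.

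Section~\ref{sec:prelim} recalls the setting and the hypotheses, Section~\ref{sec:uat} contains the whole proof, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and preliminaries}\label{sec:prelim}

We follow the setting of \cite[Sections 3 and 4]{fokasnets}. Let $\K$ be the compact closure of the spatial or space--time domain, and let $\mathcal V\subset C(\K)$ be the solution space. We write $\|\cdot\|$ for the uniform norm, and $|\cdot|$ for the Euclidean norm and its induced matrix norm. The datum $d$ of the PDE ranges over a family $\Dc$, and $u^\dagger(d)\in\mathcal V$ is the selected exact solution.

\subsection{Lifted networks and the finite Global Relation}

The missing boundary trace is described by a vector $z\in\R^m$, and $z^\dagger(d)$ is a chosen vector representing the exact trace. Given a lift $L(\cdot;d):\R^m\to\mathcal V$, affine in $z$, a gate $\beta\in C(\K)$ with $\beta\ge0$, and a network $v_\theta$, the lifted approximation is:
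\[
 u_\theta(z,d):=L(z;d)+\beta\,v_\theta(\cdot;d),
\]
which is assumed to lie in $\mathcal V$. The GR is the identity obtained by integrating the PDE against solutions of the adjoint equation. Its discretization has the residual:
\begin{equation}\label{eq:residual}
 r(z;\theta,d):=\mathsf Kz-\mathbf b(d)+\mathcal M[u_\theta(z,d);d]\in\R^n,
\end{equation}
where $\mathsf K\in\R^{n\times m}$, the vector $\mathbf b(d)$ holds the prescribed data, and $\mathcal M[\cdot;d]:\mathcal V\to\R^n$ holds the interior integrals. Only the form \eqref{eq:residual} will matter. A completion is a zero of one of the following maps $\R^m\to\R^m$:
\[
 \Cm(z;\theta,d):=
 \begin{cases}
 r,&\text{(R) square system, }n=m,\\
 (D_zr)^\top r=\nabla_z\Psi,&\text{(LS) least squares, }\Psi:=\tfrac12|r|^2,\\
 \Pi r,&\text{(P) compression by a fixed }\Pi\in\R^{m\times n}.
 \end{cases}
\]

The function that the gated network has to reproduce is
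\[
 w(d,X):=u^\dagger(d)(X)-L(z^\dagger(d);d)(X),\qquad (d,X)\in\Dc\times\K.
\]
The error before completion, the trace error and the GR discrepancy are, respectively:
\begin{align*}
 e(\theta,d)&:=\|u_\theta(z^\dagger(d),d)-u^\dagger(d)\|=\|\beta v_\theta(\cdot;d)-w(d,\cdot)\|,\\
 \etr&:=\sup\{|w(d,X)|:d\in\Dc,\ \beta(X)=0\},\\
 \delta&:=\sup_{d\in\Dc}\bigl|\mathsf Kz^\dagger(d)-\mathbf b(d)+\mathcal M[u^\dagger(d);d]\bigr|,
\end{align*}
with $\etr:=0$ if the gate has no zeros.

\subsection{Fokas-PINNs and FONets}\label{sec:models}

Let $\mathscr N$ be a class of networks dense in $C(\K)$. We consider two models.

\paragraph{Fokas-PINN.} The family $\Dc$ consists of one datum, and $v_\theta$ ranges over $\mathscr N$.

\paragraph{FONet.} The family $\Dc$ is a compact metric space. The maps $d\mapsto z^\dagger(d)$, $d\mapsto u^\dagger(d)$ and $(z,d)\mapsto L(z;d)$ are continuous, the last two into $C(\K)$, and so is $(z,d)\mapsto\Cm(z;\theta,d)$ for each $\theta$. A continuous encoder $\enc$ maps $\Dc$ onto $\De\subset\R^{N_{\enc}}$, and $v_\theta$ ranges over the branch--trunk networks:
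\[
 v_\theta(X;d)=\sum_{j=1}^N B_j(\enc(d))\,T_j(X),\qquad N\ge1,\quad B_j\in\mathscr N',\quad T_j\in\mathscr N,
\]
where the class $\mathscr N'$ is dense in $C(\De)$. The encoding error is a number $\een$ for which there is $\hat w\in C(\De\times\K)$ with:
\begin{equation}\label{eq:enc}
 |w(d,X)-\hat w(\enc(d),X)|\le\een\qquad\text{on }\Dc\times\K.
\end{equation}

For a Fokas-PINN, \eqref{eq:enc} holds with $\De$ a point, $\hat w=w$ and $\een=0$. For both models we put:
\[
 \varepsilon_*:=\max\{\etr,\een\}.
\]
As in \cite{fokasnets}, density of the scalar network classes is a hypothesis. It holds for networks with one hidden layer and a continuous, bounded, nonconstant activation \cite{hornik}.

\subsection{Completion conditions}

Fix nonnegative constants $C_E,C_M,C_S,\chi$ and a radius $\rho\in(0,\infty]$, all independent of $\theta$ and $d$, and set:
\[
 c:=C_EC_S\chi,\qquad a:=1+c\,C_M,\qquad
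 \Ball(d):=\{z\in\R^m:|z-z^\dagger(d)|\le\rho\}.
\]
We omit the arguments $\theta$ and $d$ when they are fixed.

\begin{definition}[Completion conditions \cite{fokasnets}]\label{def:conditions}
A pair $(\theta,d)$ satisfies the completion conditions if, for all $z,z'\in\R^m$,
\begin{equation}\label{eq:lipschitz}
 \|L(z)-L(z')\|\le C_E|z-z'|,\qquad
 \bigl|\mathcal M[u_\theta(z^\dagger)]-\mathcal M[u^\dagger]\bigr|\le C_Me,
\end{equation}
if $\chi$ is at least $1$, $|D_zr(z^\dagger)|$ or $|\Pi|$ under rule (R), (LS) or (P), respectively, and if one of the following holds:
\begin{enumerate}
\item \emph{Global case, $\rho=\infty$.} The map $\Cm$ is continuous and $\langle\Cm(z)-\Cm(z'),z-z'\rangle\ge\mu|z-z'|^2$ on $\R^m$, for some $\mu>0$ with $\mu^{-1}\le C_S$.
\item \emph{Local case, $\rho<\infty$.} The map $\Cm$ is $C^1$ near $\Ball$, and for some nonsingular matrix $J$ and some $q<1$:
\[
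 \sup_{z\in\Ball}|I-J^{-1}D_z\Cm(z)|\le q,\qquad \frac{|J^{-1}|}{1-q}\le C_S.
\]
Under rule (LS), $D_z\Cm$ is in addition positive definite on $\Ball$.
\end{enumerate}
\end{definition}

In the global case $\Ball=\R^m$, and the conditions involving $\rho$ below are void.

\section{Error analysis and Universal Approximation}\label{sec:uat}

We first solve the GR for a fixed network, and then choose the network.

\subsection{Existence and stability of the completion}

\begin{lemma}[Monotone systems]\label{lem:zero}
Let $H:\R^m\to\R^m$ be continuous and satisfy:
\begin{equation}\label{eq:monotone}
 \langle H(z)-H(z'),z-z'\rangle\ge|z-z'|^2\qquad\text{for all }z,z'\in\R^m.
\end{equation}
Then $H$ has a zero $z^*$, and $|z-z^*|\le|H(z)|$ for every $z$.
\end{lemma}

\begin{proof}
Any zero obeys the bound, by \eqref{eq:monotone} and Cauchy--Schwarz. For existence we use induction on $m$, the case $m=0$ being trivial. Write $z=(y,t)\in\R^{m-1}\times\R$ and, accordingly, $H=(H_1,H_2)$. For each $t$, the map $H_1(\cdot,t)$ satisfies \eqref{eq:monotone} on $\R^{m-1}$, so it has a zero $y(t)$. The bound for $H_1(\cdot,t')$ gives:
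\[
 |y(t)-y(t')|\le|H_1(y(t),t')|\longrightarrow0\qquad\text{as }t'\to t.
\]
Hence $g(t):=H_2(y(t),t)$ is continuous. Since $H(y(t),t)=(0,g(t))$, condition \eqref{eq:monotone} gives $(g(t)-g(0))\,t\ge t^2$. Thus $g$ takes both signs, and it has a zero by the intermediate value theorem.
\end{proof}

\begin{proposition}[Global Relation completion]\label{prop:completion}
Let $(\theta,d)$ satisfy the completion conditions, with $\kappa:=C_S\chi(\delta+C_Me)<\rho$. Then $\Cm$ has a zero $z^*$ with $|z^*-z^\dagger|\le\kappa$ and:
\begin{equation}\label{eq:key}
 |z-z^*|\le C_S|\Cm(z)|\qquad\text{for all }z\in\Ball.
\end{equation}
It is the only zero in $\Ball$ and, under rule (LS), the unique minimizer of $\Psi$ on $\Ball$. Moreover:
\begin{equation}\label{eq:total}
 \|u_\theta(z)-u^\dagger\|\le ae+c\delta+C_EC_S|\Cm(z)|\qquad\text{for all }z\in\Ball.
\end{equation}
\end{proposition}

\begin{proof}
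We first find a map $H$ as in Lemma~\ref{lem:zero} that equals $A\Cm$ on $\Ball$, where $A$ is a nonsingular matrix with $|A|\le C_S$. In the global case take $H=\Cm/\mu$. In the local case, $G(z):=z-J^{-1}\Cm(z)$ is $q$-Lipschitz on $\Ball$ by the mean value inequality, and the nearest-point projection $P:\R^m\to\Ball$ is $1$-Lipschitz. Therefore
\[
 H(z):=\frac{z-G(Pz)}{1-q}
\]
is continuous, satisfies \eqref{eq:monotone} by Cauchy--Schwarz, and equals $A\Cm$ on $\Ball$ with $A=J^{-1}/(1-q)$.

Let $z^*$ be the zero of $H$. The bound in Lemma~\ref{lem:zero} gives \eqref{eq:key}. By \eqref{eq:residual}, \eqref{eq:lipschitz} and the definition of $\delta$, we have:
\[
 |\Cm(z^\dagger)|\le\chi|r(z^\dagger)|\le\chi(\delta+C_Me),
\]
so \eqref{eq:key} at $z=z^\dagger$ yields $|z^*-z^\dagger|\le\kappa<\rho$. Hence $z^*\in\Ball$ and $\Cm(z^*)=A^{-1}H(z^*)=0$, while \eqref{eq:key} excludes any other zero in $\Ball$. Under rule (LS), either case of Definition~\ref{def:conditions} makes $\Psi$ strictly convex on $\Ball$, so its critical point $z^*$ is its unique minimizer there. Finally, for $z\in\Ball$:
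\[
 \|u_\theta(z)-u^\dagger\|\le e+C_E|z-z^\dagger|\le e+C_E\bigl(\kappa+C_S|\Cm(z)|\bigr),
\]
which is \eqref{eq:total}.
\end{proof}

The last term of \eqref{eq:total} accounts for the tolerance of a numerical solver, and vanishes at $z^*$.

\subsection{Universal approximation}

\begin{lemma}[Choice of the network]\label{lem:gate}
For either model and every $s>\varepsilon_*$, there is a network with $e(\theta,d)<s$ for all $d\in\Dc$.
\end{lemma}

\begin{proof}
The set $\{|w|\ge s\}\subset\Dc\times\K$ is compact, and $\beta>0$ on it because $s>\etr$. Choose $\eta>0$ with $\beta\ge\eta$ on this set, and put:
\[
 h:=\frac{\hat w}{\max\{\beta,\eta\}}\in C(\De\times\K),\qquad
 \lambda:=\frac{\beta}{\max\{\beta,\eta\}}\in[0,1].
\]
Reading $h$ and $\hat w$ as functions of $(d,X)$ through the encoder, we have:
\begin{equation}\label{eq:convex}
 w-\beta h=(1-\lambda)\,w+\lambda\,(w-\hat w).
\end{equation}
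Here $|w-\hat w|<s$ everywhere, and $\lambda=1$ wherever $|w|\ge s$. Hence $|w-\beta h|<s$ on the compact set $\Dc\times\K$. For a small enough $\gamma>0$, it therefore suffices to find a network with $|v_\theta-h|<\gamma$ everywhere.

For a Fokas-PINN, this is the density of $\mathscr N$. For a FONet, the continuous image $\{h(p,\cdot):p\in\De\}$ of $\De$ is compact in $C(\K)$, so it is covered by open balls of radius $\gamma$ centred at finitely many $T_1,\ldots,T_N\in\mathscr N$. Divide the continuous weights $\max\{0,\gamma-\|h(p,\cdot)-T_j\|\}$ by their sum, which is positive, and call the results $\alpha_j(p)$. Then:
\[
 \Bigl\|\sum_{j=1}^N\alpha_j(p)T_j-h(p,\cdot)\Bigr\|
 \le\sum_{j=1}^N\alpha_j(p)\,\|T_j-h(p,\cdot)\|<\gamma\qquad\text{for all }p\in\De.
\]
Since $\De$ is compact, the left-hand side stays below $\gamma$ when each $\alpha_j$ is replaced by a sufficiently close $B_j\in\mathscr N'$.
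\end{proof}

\begin{theorem}[Universal approximation for Fokas-PINNs and FONets]\label{thm:uat}
Consider either model of Section~\ref{sec:models}. Let $\varepsilon_0>0$, and suppose that every network with $\sup_de(\theta,d)<\varepsilon_0$ satisfies the completion conditions at every $d\in\Dc$. Suppose also that the inequalities
\begin{equation}\label{eq:small}
 s<\varepsilon_0,\qquad C_S\chi(\delta+C_Ms)<\rho
\end{equation}
hold for $s=\varepsilon_*$. Let $\epsilon>0$ be any number for which they hold with $s=\varepsilon_*+\epsilon$.

Then there is a finite network that has, for each $d\in\Dc$, a completion $z^*(d)$ with all the properties in Proposition~\ref{prop:completion}. The map $\mathcal S_\theta(d):=u_\theta(z^*(d),d)$ is continuous from $\Dc$ to $C(\K)$, and:
\begin{equation}\label{eq:uat}
 \sup_{d\in\Dc}\|\mathcal S_\theta(d)-u^\dagger(d)\|\le a(\varepsilon_*+\epsilon)+c\delta.
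\end{equation}
If $a\varepsilon_*+c\delta\to0$ along a sequence of discretizations satisfying these hypotheses, then the left-hand side of \eqref{eq:uat} can be made smaller than any $\varepsilon>0$.
\end{theorem}

\begin{proof}
Take the network of Lemma~\ref{lem:gate} with $s=\varepsilon_*+\epsilon$. By \eqref{eq:small}, Proposition~\ref{prop:completion} applies at every $d$, and \eqref{eq:total} at $z=z^*(d)$ gives \eqref{eq:uat}.

Continuity needs proof only for a FONet. Since $|z^*(d)-z^\dagger(d)|<\rho$ and $z^\dagger$ is continuous, $z^*(d)\in\Ball(d')$ for all $d'$ near $d$. Inequality \eqref{eq:key} for the datum $d'$ then gives:
\[
 |z^*(d)-z^*(d')|\le C_S\,|\Cm(z^*(d);\theta,d')|\longrightarrow0\qquad\text{as }d'\to d.
\]
As the lift and the network are continuous, so is $\mathcal S_\theta$.

For the last claim, take a discretization with $a\varepsilon_*+c\delta<\varepsilon$. Every sufficiently small $\epsilon$ is admissible and keeps the right-hand side of \eqref{eq:uat} below $\varepsilon$.
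\end{proof}

For a Fokas-PINN we have $\varepsilon_*=\etr$, and Theorem~\ref{thm:uat} is \cite[Theorem 4.3]{fokasnets}. For a FONet it implies \cite[Theorem 4.4]{fokasnets}, whose hypotheses and conclusion have the sum $\etr+\een\ge\varepsilon_*$ in place of $\varepsilon_*$.

\begin{remark}[Sharpness before completion]
Let $\een^{\,0}$ be the infimum of the numbers $\een$ admissible in \eqref{eq:enc}. Every network has $\sup_de(\theta,d)\ge\etr$, because $\beta v_\theta$ vanishes with $\beta$. It also has $\sup_de(\theta,d)\ge\een^{\,0}$, because $\beta v_\theta$ is itself a candidate for $\hat w$. Lemma~\ref{lem:gate} therefore gives:
\[
 \inf_\theta\,\sup_{d\in\Dc}e(\theta,d)=\max\{\etr,\een^{\,0}\},
\]
which extends \cite[Lemma 4.2]{fokasnets} from one datum to a family.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived Universal Approximation for FokasNets from the inequality \eqref{eq:key} and the identity \eqref{eq:convex}. The same argument covers both models, both stability conditions and all three completion rules. Proposition~\ref{prop:completion} uses no special property of the uniform norm, so it also supplies the completion estimate needed for the derivative bounds of \cite[Corollary 4.5]{fokasnets}. As in the original theorem, consistency and stability of the discretization are assumed, and nothing is asserted about network size or the outcome of training. Verifying these assumptions along refinements of a given finite GR remains a separate question.

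\end{document}
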